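# Fisher Information Thresholds for the Accuracy–Sensitivity Tradeoff in Gaussian Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classifier can give up some accuracy to make its performance less sensitive to the parameters of the data. We ask how many derivatives of the accuracy can be cancelled before the classifier becomes useless. For two Gaussian classes, with any covariances and in any dimension, the answer is an explicit number $K$: half of their minimax relative Fisher information. When the covariances are comparable, cancelling fewer than $K$ derivatives is almost free, and cancelling more reduces the accuracy to chance. The transition has width $O(K^{1/3})$ uniformly in the dimension, and this exponent is optimal. We also find the entire limiting tradeoff curve, which has three phases. The main tool is a dimension-free entropy inequality that locates the $L^1$ mass of a polynomial in Gauss space.

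## I. Introduction

A classifier is designed for one distribution, and an adversary may force it to operate on another. Al Makdah, Katewa and Pasqualetti [1] measure this exposure by the gradient of the accuracy with respect to the parameters of the class distributions. Under nondegeneracy assumptions, they show that the gradient can be reduced by moving away from the most accurate classifier. A designer could go further and cancel the gradient, then the Hessian, and so on. It is natural to ask where this must stop.

In this paper we answer the question for Gaussian classes, the main example of [1], in every dimension. The accuracy survives up to a critical order and then collapses. For equal covariances the critical order is the Chernoff information. In general it is given by Fisher information, and it can exceed the Chernoff information by an arbitrarily large factor.

**Related work:** Optimal robust classifiers for Gaussian classes with a common covariance are known for norm-bounded perturbations of each observation [2]–[4]. Those results do not concern derivatives of the accuracy. Our problem is dual to polynomial approximation in $L^1$, a standard duality that also underlies moment-matching lower bounds such as [5].

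In one variable, Mhaskar and Saff [6] determined where the norm of a weighted polynomial lives. Their theory covers our low-order phase when the covariances are equal, because only one direction then matters. Unequal covariances require a dimension-free estimate. Dimension-free Bernstein–Markov inequalities were studied in [7], [8] and obtained with the sharp order for $p\ge2$ in [9]. We need $p=1$ and the exact leading constant.

Our proof borrows the Maurey–Pisier rotation, applied to polynomials in [7], and the worst additive noise argument [10]. For the converse we truncate the square root of a density. This idea appears in [11], and for ratios of Gaussians in [12]. To our knowledge, the thresholds below and the entropy inequality behind them are new.

**Contribution:** There are three main results. First, we determine the tradeoff between accuracy and sensitivity of order $k$, outside two transition windows and with dimension-free error bounds. Second, we prove a restricted range inequality for polynomials in $L^1$. It identifies half the relative Fisher information as the degree needed to approximate a Gaussian likelihood ratio. Third, we show that the width $K^{1/3}$ cannot be reduced, and that $K$ gives the critical order up to absolute constants for every pair of Gaussians.

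## II. Problem setup and preliminary notions

Consider two equally likely classes

$$\mathcal H_i:\ x\sim f_i=\mathcal N(\mu_i,\Sigma_i),\qquad x\in\mathbb R^d,\quad i=0,1,$$

with $\Sigma_i\succ0$ and $f_0\ne f_1$. Let $\kappa\ge1$ be the least number such that $\kappa^{-1}\Sigma_0\preceq\Sigma_1\preceq\kappa\Sigma_0$. We write $\gamma$ for the standard Gaussian density, $D$ for relative entropy, and $\mathrm{TV}(f,g)=\frac12\|f-g\|_1$. The letters $c,C$ denote positive absolute constants, which may change between occurrences.

A classifier is a measurable map $\phi:\mathbb R^d\to[0,1]$, giving the probability of choosing $\mathcal H_1$.

**Definition 1 (Accuracy).** The accuracy of $\phi$ is
$$\mathcal A(\phi)=\tfrac12+\tfrac12\int\phi\,(f_1-f_0).$$
Its maximum, $\mathcal A^*=\frac12+\frac12\mathrm{TV}(f_0,f_1)$, is attained by the Maximum Likelihood (ML) classifier. □

For an integer $k\ge0$, the derivatives of $f_i$ with respect to $\mu_i$ of orders $1,\dots,k$ span
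$$\mathcal T_i=\Big\{Pf_i:\ P\text{ a real polynomial},\ \deg P\le k,\ \int Pf_i=0\Big\}.$$

**Definition 2 (Sensitivity of order $k$).** Let
$$\mathcal S^{(i)}(\phi)=\sup\Big\{\int\phi h:\ h\in\mathcal T_i,\ \|h\|_1\le1\Big\},\qquad \mathcal S_k=\mathcal S^{(0)}+\mathcal S^{(1)}.$$
The tradeoff curve is $\mathcal F_k(s)=\sup\{\mathcal A(\phi):\mathcal S_k(\phi)\le s\}$. □

Thus $\mathcal S_k$ is the largest loss of accuracy per unit of total variation when each class is reweighted by a polynomial of degree at most $k$. We always have $\mathcal S^{(i)}\le\frac12$.

**Remark 1 (Relation to the sensitivity in [1]).** We have $\mathcal S_k=0$ exactly when all derivatives of the accuracy in the means, of orders $1,\dots,k$, vanish. Hence $\mathcal F_k(0)$ does not depend on our choice of norm. By the heat equation, order $j$ in means and covariances together corresponds to $k=2j$. In particular, $\mathcal S_2$ is a norm of the gradient studied in [1]. Since $\mathcal A$ and $\mathcal S_k$ depend on finitely many integrals, deterministic classifiers achieve the same curves [13]. □

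For a Gaussian $g=\mathcal N(m,V)$, half of its Fisher information relative to $f_i$ is
$$J_i(g)=\tfrac12\,\mathbf E_g\Big|\Sigma_i^{1/2}\nabla\log\frac g{f_i}\Big|^2=\tfrac12\Big[|\Sigma_i^{-1/2}(m-\mu_i)|^2+\operatorname{tr}(\Sigma_i^{-1}V+\Sigma_iV^{-1})-2d\Big].$$

**Definition 3 (Critical orders).** With $g$ ranging over Gaussians, let
$$K=\min_g\max\{J_0(g),J_1(g)\},\qquad L=\max\{J_0(f_1),J_1(f_0)\}.\qquad\square$$

All these quantities are affine invariant, so we take both $\Sigma_i$ diagonal. A coordinatewise affine change then turns either chosen $f_i$ into $\gamma$. For $g=\mathcal N(m,\operatorname{diag}v)$, define the quadratic
$$q_i(x)=\sum_j\Big[\frac{\partial J_i}{\partial m_j}(x_j-m_j)+\frac{\partial J_i}{\partial v_j}\big((x_j-m_j)^2-v_j\big)\Big],\tag{1}$$
which is invariant under such changes. When $f_i=\gamma$, writing $\psi(v)=(v-1)^2/v$, we have
$$J_i=\tfrac12\sum_j\big(m_j^2+\psi(v_j)\big),\qquad \frac{\partial J_i}{\partial m_j}=m_j,\qquad\frac{\partial J_i}{\partial v_j}=\frac{1-v_j^{-2}}2.\tag{2}$$
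We call $g$ *admissible* if $V$ is diagonal and $\kappa^{-1}\Sigma_i\preceq V\preceq\kappa\Sigma_i$ for both $i$. Both $f_0$ and $f_1$ are admissible.

We also use the harmonic oscillator on $L^2(dx)$,
$$H_i=-\nabla\!\cdot\Sigma_i\nabla+\tfrac14|\Sigma_i^{-1/2}(x-\mu_i)|^2-\tfrac d2.$$
Its eigenvalues are $0,1,2,\dots$. The eigenspaces with eigenvalue at most $n$ together form $\{Q\sqrt{f_i}:\deg Q\le n\}$.

**Lemma II.1 (The quadratic $q_i$).** If $g$ is admissible, then
$$2H_i\sqrt g=(J_i(g)+q_i)\sqrt g,\qquad\mathbf E_gq_i=0,\qquad\mathbf E_gq_i^2\le4\kappa J_i(g).$$

*Proof.* Take $f_i=\gamma$. The identity follows from (2) and
$$-\partial_j^2\sqrt g=\Big(\frac1{2v_j}-\frac{(x_j-m_j)^2}{4v_j^2}\Big)\sqrt g.$$
Under $g$, the variables $Z_j=(x_j-m_j)/\sqrt{v_j}$ are independent standard Gaussians, and
$$q_i=\sum_j\big[\beta_jZ_j+\alpha_j(Z_j^2-1)\big],\qquad\beta_j=m_j\sqrt{v_j},\quad\alpha_j=\frac{v_j-v_j^{-1}}2,\quad|\alpha_j|\le\frac\kappa2.\tag{3}$$
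This has mean zero and variance $\sum_j(\beta_j^2+2\alpha_j^2)$. Finally, $\beta_j^2\le\kappa m_j^2$ and $2\alpha_j^2=\frac12\psi(v_j)(v_j+2+v_j^{-1})\le2\kappa\psi(v_j)$. ∎

**Lemma II.2 (The balanced Gaussian).** There are an admissible $g_*$ and a $t\in(0,1)$ such that $J_0(g_*)=J_1(g_*)=K$ and the quadratics of $g_*$ satisfy $(1-t)q_0+tq_1=0$.

*Proof.* Take $f_0=\gamma$ and $f_1=\mathcal N(\Delta,\operatorname{diag}\lambda)$. Since $(V^{-1})_{jj}\ge1/V_{jj}$, it suffices to minimize $(1-t)J_0+tJ_1$ over diagonal $V$. The minimizer $g_t$ has
$$m_j=\frac{t\Delta_j}{(1-t)\lambda_j+t},\qquad v_j=\sqrt{\frac{1-t+t\lambda_j}{1-t+t/\lambda_j}}.\tag{4}$$
Each $v_j$ lies between $1$ and $\lambda_j$, so $g_t$ is admissible. As $g_0=f_0$ and $g_1=f_1$, some $t\in(0,1)$ satisfies $J_0(g_t)=J_1(g_t)$. For this $t$ and every Gaussian $g$,
$$\max_iJ_i(g)\ge(1-t)J_0(g)+tJ_1(g)\ge J_0(g_t).$$
Hence the common value is $K$. Stationarity of $g_t$ and (1) give the last claim. ∎

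## III. Three phases of the tradeoff between accuracy and sensitivity

Set $w=(\kappa^2K)^{1/3}$ and $W=(\kappa L)^{1/2}$.

**Theorem III.1 (Accuracy vs. sensitivity of order $k$).** The following hold in every dimension, for all $s\ge0$ and $z\ge1$.

(i) If $k\le K-zw$, then
$$\mathcal F_k(s)\ge\mathcal F_k(0)\ge1-2e^{-z^{3/2}/13}.$$

(ii) If $k\ge K+zw$, then $\mathcal F_k(s)\le\frac12+s+C/z$. If also $k\le L-zW$, then
$$\big|\mathcal F_k(s)-\min\{1,\tfrac12+s\}\big|\le C/z.$$

(iii) If $k\ge L+zW$, then
$$0\le\mathcal F_k(s)-\tfrac12-(\mathcal A^*-\tfrac12)\min\{1,s\}\le2/z.$$

Suppose that $K/\kappa\to\infty$. Since $L\ge4K$ (Lemma V.1), we have $w=o(K)$ and $W=o(L)$. Also, $\mathcal A^*\to1$ by (i). The least sensitivity compatible with nearly perfect accuracy therefore tends to $0$ below $K$, to $\frac12$ between $K$ and $L$, and to $1$ above $L$.

We first reduce (i) to a statement about polynomials. Let $\Omega_k$ be the supremum of $\int\min\{\nu_0,\nu_1\}$ over probability densities $\nu_i=|P_i|f_i$ with $\deg P_i\le k$.

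**Lemma III.2 (Duality).** We have $\mathcal F_k(0)\ge1-\Omega_k$.

*Proof.* Apply the Hahn–Banach theorem to the $L^1$ distance from $f_1-f_0$ to $\mathcal T_0+\mathcal T_1$, with dual variable $2\phi-1$. This gives
$$\mathcal F_k(0)=\tfrac12+\tfrac14\min\Big\{\|P_1f_1-P_0f_0\|_1:\ \deg P_i\le k,\ \int P_if_i=1\Big\}.$$
The claim is trivial if $\Omega_k>\frac12$. Otherwise, $N_i=\|P_if_i\|_1\ge1$ implies
$$\|P_1f_1-P_0f_0\|_1\ge N_0+N_1-2\Omega_k\max\{N_0,N_1\}\ge2-2\Omega_k.\qquad∎$$

To bound $\Omega_k$, we rotate a sample towards Gaussian noise by a suitable random angle.

**Lemma III.3 (A random angle).** For each $\tau>0$ there is a random angle $\vartheta$, with $\sin\vartheta\cos\vartheta\ne0$ almost surely, such that

(a) $\log|T(0)|\le\mathbf E\log|T(\vartheta)|+k\tau$ for every trigonometric polynomial $T$ of degree at most $k$;

(b) $\mathbf E\sin^2\vartheta=\tanh\tau$;

(c) $\frac12\mathbf E\log(\cos^2\vartheta+b^2\sin^2\vartheta)=\operatorname{arsinh}(b\sinh\tau)-\tau$ for every $b>0$.

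*Proof.* Let $r=e^{-\tau}$, and let $e^{\mathrm i\xi}$ follow the harmonic measure of the unit disc at $r$. Set $\vartheta=\pm\arccos(\cos\xi/\cosh\tau)$, with an independent fair sign.

For (a), write $T(\vartheta)T(-\vartheta)=p(\cos\vartheta)$ with $\deg p\le2k$. The function
$$\zeta^{2k}p\Big(\frac{\zeta+\zeta^{-1}}{2\cosh\tau}\Big)$$
is a polynomial in $\zeta$. It equals $r^{2k}T(0)^2$ at $\zeta=r$ and has modulus $|T(\vartheta)T(-\vartheta)|$ at $\zeta=e^{\mathrm i\xi}$. Subharmonicity of its log-modulus gives (a).

Part (b) follows from $\mathbf E\cos2\xi=r^2$.

For (c), put $A=\sqrt{1+b^2\sinh^2\tau}$ and $B=b\cosh\tau$. Then
$$\cos^2\vartheta+b^2\sin^2\vartheta=\frac{A^2\cos^2\xi+B^2\sin^2\xi}{\cosh^2\tau}=\Big|\frac{A+B+(A-B)\zeta^2}{2\cosh\tau}\Big|^2_{\zeta=e^{\mathrm i\xi}}.$$
The last polynomial has no zero in the closed disc, so its log-modulus is harmonic. Its value at $r$ is $r(A+b\sinh\tau)$, which gives (c). ∎

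**Lemma III.4 (Entropy inequality for polynomial densities).** Let $\nu=|P|\gamma$ be a probability density with $\deg P\le k$. Let $\rho$ be a probability density bounded by a constant multiple of $\nu$, with mean $m'$ and coordinate variances $v'_j$. Then, for all $\tau>0$ and $b_j>0$,
$$D(\rho\|\nu)+k\tau\ge\frac{\tanh\tau}2\Big[|m'|^2+\sum_jv_j'(1-b_j^2)\Big]+\sum_j\big[\operatorname{arsinh}(b_j\sinh\tau)-\tau\big].\tag{5}$$

*Proof.* Take $X\sim\rho$, $Y\sim\mathcal N(0,\operatorname{diag}(b_j^2v'_j))$ and $\vartheta$ independent. Put $X_\vartheta=X\cos\vartheta+Y\sin\vartheta$, and let $\rho_\vartheta$ be its density given $\vartheta$. The assumption on $\rho$ makes the differential entropy $h(X)$ and $\mathbf E\log|P(X)|$ finite. The positive part of $\log|P(X_\vartheta)|$ is integrable, which justifies exchanging expectations below.

For fixed $X,Y$, the function $P(X_\vartheta)$ is a trigonometric polynomial of degree at most $k$. For fixed $\vartheta$, Jensen's inequality and $\int|P|\gamma=1$ give $\int\rho_\vartheta\log|P|\le D(\rho_\vartheta\|\gamma)$. By Lemma III.3(a),
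$$\mathbf E\log|P(X)|\le\mathbf E_\vartheta D(\rho_\vartheta\|\gamma)+k\tau.$$
Since $D(\rho\|\nu)=D(\rho\|\gamma)-\mathbf E\log|P(X)|$, we obtain
$$D(\rho\|\nu)+k\tau\ge\mathbf E_\vartheta\big[D(\rho\|\gamma)-D(\rho_\vartheta\|\gamma)\big].$$

For fixed $\vartheta$, the expression in brackets equals
$$\frac{\sin^2\vartheta}2\Big[|m'|^2+\sum_jv_j'(1-b_j^2)\Big]+h(X_\vartheta)-h(X).$$
The best affine predictor of $Y_j$ from the $j$th coordinate of $X_\vartheta$ has mean square error $\operatorname{Var}(Y_j)/(1+b_j^2\tan^2\vartheta)$. Subadditivity and the Gaussian maximum entropy bound therefore give
$$h(X_\vartheta)-h(X)-d\log|\cos\vartheta|=h(Y)-h(Y\mid X_\vartheta)\ge\tfrac12\sum_j\log(1+b_j^2\tan^2\vartheta).$$
That is, $h(X_\vartheta)-h(X)\ge\frac12\sum_j\log(\cos^2\vartheta+b_j^2\sin^2\vartheta)$. Averaging with Lemma III.3(b) and (c) proves (5). ∎

**Lemma III.5 (Dimension-free restricted range inequality).** Let $g$ be admissible, $J=J_i(g)$, and $\delta=J-k>0$. Every polynomial $P$ of degree at most $k$ satisfies
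$$\int_{\{q_i\ge-\delta/2\}}|P|f_i\le\exp\Big(-\frac{\delta^{3/2}}{13\kappa\sqrt J}\Big)\int|P|f_i.$$

*Proof.* Take $f_i=\gamma$ and normalize $P$ so that $\nu=|P|\gamma$ is a probability density. Let $a=\tanh\tau\le\frac12$, so that $\tau\le a+a^3$.

The derivative of $\operatorname{arsinh}(b\sinh\tau)$ in $b$ is $a(1+a^2(b^2-1))^{-1/2}$. This differs from $a$ by at most $a^3|b^2-1|$. Integrating from $1$ gives
$$\operatorname{arsinh}(b\sinh\tau)-\tau\ge a(b-1)-\tfrac13a^3(b-1)^2(b+2).$$
Choose $b_j=1/v_j\le\kappa$ in (5). Since $(b_j-1)^2=b_j\psi(v_j)$, the cubic terms sum to at most $2\kappa^2a^3J$. By (1) and (2), the coefficient of $a$ is
$$\frac{|m'|^2}2+\sum_j\Big[\frac{v_j'(1-b_j^2)}2+b_j-1\Big]=J+\mathbf E_\rho q_i+\sum_j\frac{(m_j'-m_j)^2}{2v_j^2}.$$
Consequently,
$$D(\rho\|\nu)\ge a\,(J+\mathbf E_\rho q_i)-2\kappa^2a^3J-k(a+a^3).\tag{6}$$
For later use, note that (6) requires only $\kappa\ge1$ and $v_j\ge1/\kappa$ for all $j$.

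Now let $\rho$ be $\nu$ conditioned on $R=\{q_i\ge-\delta/2\}$. Since $k\le J$, inequality (6) gives
$$-\log\nu(R)\ge a\delta/2-3\kappa^2a^3J.$$
Take $a^2=\delta/(18\kappa^2J)\le\frac1{18}$. The right side becomes $a\delta/3$, and $3\sqrt{18}<13$. ∎

For the converse we construct polynomial reweightings of the two classes that nearly coincide. Let $\Pi_i$ be the spectral projection of $H_i$ onto $[0,k/2]$.

**Lemma III.6 (Approximation by squares).** Let $u$ be a real Schwartz function with $\|u\|_2=1$, and let $M<k$. There is a probability density $p_i=P_if_i$ with $\deg P_i\le k$ such that
$$\mathrm{TV}(p_i,u^2)\le\|u-\Pi_iu\|_2\le\frac{\|(2H_i-M)u\|_2}{k-M}.$$

*Proof.* The second inequality follows from the spectral theorem. If $\Pi_iu=0$, take $p_i=f_i$. Otherwise let $\tilde u=\Pi_iu/\|\Pi_iu\|_2$ and $p_i=\tilde u^2$. Then
$$\|u^2-\tilde u^2\|_1\le\|u-\tilde u\|_2\|u+\tilde u\|_2=2\sqrt{1-\langle u,\tilde u\rangle^2}=2\|u-\Pi_iu\|_2.\qquad∎$$

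The choice $u=\sqrt{g_*}$ would give a window of width $\sqrt{\kappa K}$. We improve it by localizing near the quadric $q_0=0$.

**Lemma III.7 (A common approximate eigenfunction).** There is a real Schwartz function $u$ with $\|u\|_2=1$ and $\|(2H_i-K)u\|_2\le Cw$ for both $i$.

*Proof.* Put $n=K/\kappa$, so that $w=\kappa n^{1/3}$. If $n$ is below any fixed constant, $u=\sqrt{g_*}$ works by Lemma II.1. We may therefore assume that $n$ is large.

By Lemma II.2 we may label the classes so that $|q_1|\le|q_0|$ everywhere. Write $q=q_0$ in the form (3), and compute all probabilities under $g_*$. Let $\sigma^2=\mathbf Eq^2\le4\kappa^2n$.

*Step 1: the mass near the quadric.* We claim that
$$p:=\mathbf P(|q|\le w)\ge cn^{-1/6},\qquad\mathbf P(|q|\le2w)\le Cp.\tag{7}$$
If $\sigma\le w/2$, this follows from Chebyshev's inequality. Suppose that $\sigma>w/2$. Gaussian integration by parts gives $\mathbf E[qF(q)]=\mathbf E[TF'(q)]$ for smooth Lipschitz $F$, where
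$$T=\sum_j(\beta_j+\alpha_jZ_j)(\beta_j+2\alpha_jZ_j).$$
Stein's bound [14, Theorem 5.1.3] states that the law of $q$ is then within total variation $2\mathbf E|T-\sigma^2|/\sigma^2$ of $\mathcal N(0,\sigma^2)$. Here $\mathbf ET=\sigma^2$ and
$$\operatorname{Var}T=\sum_j(9\alpha_j^2\beta_j^2+8\alpha_j^4)\le\tfrac94\kappa^2\sigma^2.$$
The distance is thus at most $3\kappa/\sigma=3n^{-1/3}w/\sigma$. For large $n$, both probabilities in (7) lie between $cw/\sigma$ and $Cw/\sigma$. Since $w/\sigma\ge\frac12n^{-1/6}$, the claim follows.

*Step 2: localization.* Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. Let $u=\chi(q/w)\sqrt{g_*}$, so that $\|u\|_2^2\ge p$. Put $\omega_j=(\Sigma_i)_{jj}/v_j\le\kappa$. The product rule and Lemma II.1 give
$$(2H_i-K)u=\Big[q_i\,\chi(q/w)+\frac2w\chi'(q/w)\,U-\frac2{w^2}\chi''(q/w)\,\Gamma\Big]\sqrt{g_*},$$
where
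$$U=\sum_j\omega_j\big[\beta_jZ_j+2\alpha_j(Z_j^2-1)\big],\qquad\Gamma=\sum_j\omega_j(\beta_j+2\alpha_jZ_j)^2.$$
By independence, $\mathbf EU^2\le4\kappa^2\sigma^2$, $\mathbf E\Gamma\le2\kappa\sigma^2$ and $\operatorname{Var}\Gamma\le4\kappa^4\sigma^2$. All three terms in the bracket vanish when $|q|>2w$. Splitting $\Gamma$ into its mean and its fluctuation, and using (7), we obtain
$$\|(2H_i-K)u\|_2\le C\Big(w+\frac{\kappa\sigma^2}{w^2}\Big)\sqrt p+C\Big(\frac{\kappa\sigma}w+\frac{\kappa^2\sigma}{w^2}\Big).$$
Now $\kappa\sigma^2/w^2\le4w$, and
$$\frac{\kappa^2\sigma}{w^2}\le\frac{\kappa\sigma}w\le2wn^{-1/6}\le Cw\sqrt p.$$
Normalizing $u$ completes the proof. ∎

*Proof of Theorem III.1.* (i) By Lemma II.2, the sets $\{q_0\ge0\}$ and $\{q_1\ge0\}$ associated with $g_*$ cover $\mathbb R^d$. Lemma III.5, with $\delta\ge zw$, gives $\Omega_k\le2e^{-z^{3/2}/13}$. Apply Lemma III.2.

(ii) Lemmas III.6 and III.7 give densities $p_i$ with $p_i-f_i\in\mathcal T_i$ and $\mathrm{TV}(p_0,p_1)\le C/z$. Since $\|p_i-f_i\|_1\le2$,
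$$\mathcal A(\phi)-\tfrac12=\tfrac12\int\phi\,\big[(f_1-p_1)+(p_1-p_0)+(p_0-f_0)\big]\le\mathcal S_k(\phi)+C/z.$$

For the lower bound, assume by symmetry that $L=J_0(f_1)$. Take $g=f_1$, $\delta=L-k\ge zW$ and $R=\{q_0\ge-\delta/2\}$, and put $\epsilon=16/z^2$. Lemma II.1 and Chebyshev's inequality give $f_1(R)\ge1-\epsilon$. Since $\delta\le L$, the factor in Lemma III.5 is at most
$$e^{-\delta^2/(13\kappa L)}\le e^{-z^2/13}\le\epsilon.$$
Hence $f_0(R)\le\epsilon$ and $\mathcal S^{(0)}(\mathbf 1_R)\le\epsilon$. It follows that $\mathcal A(\mathbf 1_R)\ge1-\epsilon$ and $\mathcal S_k(\mathbf 1_R)\le\frac12+\epsilon$. With $a=\min\{1,s/(\frac12+\epsilon)\}$, the classifier $a\mathbf 1_R$ has sensitivity at most $s$ and accuracy at least $\min\{1,\frac12+s\}-2\epsilon$.

(iii) Apply Lemmas II.1 and III.6 with $u=\sqrt{f_1}$ and $M=J_0(f_1)\le L$. They give a density $p_0$ with $p_0-f_0\in\mathcal T_0$ and $\mathrm{TV}(p_0,f_1)\le2/z$. Therefore
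$$\mathcal A(\phi)-\tfrac12\le\frac1z+\mathcal S^{(0)}(\phi)\,\mathrm{TV}(p_0,f_0)\le\frac2z+(2\mathcal A^*-1)\,\mathcal S^{(0)}(\phi).$$
The same holds with $\mathcal S^{(1)}$. Averaging the two inequalities and using $\mathcal A\le\mathcal A^*$ gives the upper bound. The ML classifier multiplied by $\min\{1,s\}$ gives the lower bound. ∎

The same estimates show that squares are asymptotically optimal among all polynomials for approximating a Gaussian likelihood ratio in $L^1$.

**Corollary III.8 (Degree of a Gaussian likelihood ratio).** Let $J=J_0(f_1)$, $z\ge1$, and
$$E_k=\min_{\deg P\le k}\|f_1/f_0-P\|_{L^1(f_0)}.$$
If $k\ge J+z\sqrt{\kappa J}$, then $E_k\le4/z$. If $k\le J-z\sqrt{\kappa J}$, then $E_k\ge1-32/z^2$.

*Proof.* The first claim follows from Lemmas II.1 and III.6. For the second, we may assume $z^2>32$. Take $R$ as in the proof of (ii), with $J$ in place of $L$. Then $\int_R|P|f_0\le\int_{R^c}|P|f_0$, so
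$$\|f_1-Pf_0\|_1\ge f_1(R)-f_1(R^c)\ge1-32/z^2.\qquad∎$$

## IV. An illustrative example

The ML classifier can become sensitive well before order $K$. Let $f_0=\mathcal N(0,I_d)$ and $f_1=\mathcal N(0,4I_d)$. Then $g_*=\mathcal N(0,2I_d)$, $K=d/4$ and $L=9d/8$, while the Chernoff information is about $0.117d$.

The ML classifier $\phi^1$ selects $\mathcal H_1$ when $|x|^2\ge\frac83d\log2\approx1.848d$. Let $\phi^2$ select $\mathcal H_1$ when the quadratic $q_0$ of $g_*$ is nonnegative, that is, when $|x|^2\ge2d$. Both accuracies tend to $1$ as $d\to\infty$.

Take $k=\lfloor0.22d\rfloor$. Lemma III.5, applied to both classes, gives $\mathcal S_k(\phi^2)\le2e^{-cd}$. On the other hand, $g=\mathcal N(0,1.9I_d)$ has $J_0(g)<0.214d$. By Lemmas II.1 and III.6, a polynomial of degree at most $k$ reweights $f_0$ to within $o(1)$ of $g$ in total variation. After this attack, $\phi^1$ misclassifies almost all of class $\mathcal H_0$.

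*Table I. Limiting values as $d\to\infty$.*

| Classifier | Squared radius of boundary | Accuracy | $\mathcal S_k$ | Accuracy under attack |
|---|---|---|---|---|
| $\phi^1$ | $1.848d$ | $1$ | at least $1/2$ | $1/2$ |
| $\phi^2$ | $2d$ | $1$ | $0$ | $1$ |

## V. Dependency of the transition on the parameters of the distributions

We now compute $K$, examine pairs with arbitrary $\kappa$, and show that the first window has the right width.

**Lemma V.1 (Closed form of the critical order).** If $f_0=\gamma$ and $f_1=\mathcal N(\Delta,\operatorname{diag}\lambda)$, then
$$K=\max_{0\le t\le1}\sum_j\Big[\frac{t(1-t)\Delta_j^2}{2((1-t)\lambda_j+t)}+\sqrt{1+t(1-t)\psi(\lambda_j)}-1\Big].$$
Moreover, $\mathrm{Ch}\le K\le L/4$, where $\mathrm{Ch}=\min_g\max_iD(g\|f_i)$ is the Chernoff information.

*Proof.* By (4), the sum is the minimum of $(1-t)J_0+tJ_1$. It is at most $K$, with equality at the $t$ of Lemma II.2.

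The inequality $v-1-\log v\le\psi(v)$ gives $D(g_*\|f_i)\le J_i(g_*)$, and hence $\mathrm{Ch}\le K$. For the last bound, evaluate $J_0$ and $J_1$ at $\mathcal N(\Delta/2,\operatorname{diag}\sqrt\lambda)$ and use $\psi(\sqrt\lambda)\le\psi(\lambda)/4$. ∎

For equal covariances, $\mathrm{Ch}=K=L/4=|\Delta|^2/8$. For $\Delta=0$ and $\lambda_j\equiv\lambda>1$, we get $K=\frac d2(\lambda^{1/4}-\lambda^{-1/4})^2$, whereas $\mathrm{Ch}\le\frac d2\log\lambda$. Thus $K/\mathrm{Ch}$ is unbounded.

Theorem III.1 locates the first transition only when $K$ is large compared with $\kappa$. Without this condition, $K$ still gives its scale.

**Theorem V.2 (Arbitrary covariance ratio).** For every pair of distinct Gaussians and every $k\ge1$,
$$1-C(k/K)^{1/3}\le\mathcal F_k(0)\le\tfrac12+(K/k)^{1/2}.$$

*Proof.* For $u=\sqrt{g_*}$ we have $\langle u,2H_iu\rangle=K$. Since $H_i\succeq0$, it follows that $\|u-\Pi_iu\|_2^2\le K/k$. Lemma III.6 and the first computation in the proof of (ii) give the upper bound.

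For the lower bound, take $\nu_0,\nu_1$ as in the definition of $\Omega_k$, with overlap $\omega>0$. Let $\rho=\min\{\nu_0,\nu_1\}/\omega$, so that $D(\rho\|\nu_i)\le\log(1/\omega)$. Let $g$ be the diagonal Gaussian with the same mean and coordinate variances as $\rho$. Fix $i$, take $f_i=\gamma$, and denote these variances by $v_j$.

In (5), choose $\tau=1/k$ and $b_j=(v_j\tanh\tau)^{-1/2}$ for one index $j$, with all other multipliers equal to $1$. Since $\operatorname{arsinh}y\ge\log y$,
$$\log\frac1\omega+1\ge-\frac32+\frac12\log\frac{\tanh\tau}{v_j}.$$
Thus every $v_j\ge1/B$, where $B=Ck/\omega^2\ge1$.

Apply (6) with $B$ in place of $\kappa$ and $a=1/(2B)$. Since $\mathbf E_\rho q_i=0$,
$$J_i(g)\le4k+4B\log(1/\omega)\le Ck/\omega^3.$$
This holds for both $i$, so $K\le Ck/\omega^3$. Lemma III.2 completes the proof. ∎

**Lemma V.3 (Optimality of the width $K^{1/3}$).** Let $d=1$ and $\Sigma_0=\Sigma_1=1$. For each fixed $z>0$ and $k=\lfloor K-zK^{1/3}\rfloor$,
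$$\limsup_{K\to\infty}\mathcal F_k(0)<1.$$

*Proof.* Take $f_0=\gamma$ and $f_1=\mathcal N(2x_*,1)$, where $x_*=\sqrt{2K}$. Let $\Pi(x,y)$ be the kernel of $\Pi_0$, which has rank $n=\lfloor k/2\rfloor+1$. The functions
$$\nu_0(x)=\frac{\Pi(x,x_*)^2}{\Pi(x_*,x_*)},\qquad\nu_1(x)=\nu_0(2x_*-x)$$
are probability densities with $\nu_i-f_i\in\mathcal T_i$. Hence $\mathcal F_k(0)\le1-\frac12\int\min\{\nu_0,\nu_1\}$.

The classical edge asymptotics [15, Section 3.7] state that, locally uniformly,
$$n^{-1/6}\,\Pi\big(2\sqrt n+xn^{-1/6},\,2\sqrt n+yn^{-1/6}\big)\to\mathsf A(x,y)=\int_0^\infty\operatorname{Ai}(x+t)\operatorname{Ai}(y+t)\,dt.$$
Here $n^{1/6}(x_*-2\sqrt n)\to\xi=2^{-2/3}z$. Thus $n^{-1/6}\nu_0(x_*+yn^{-1/6})$ converges locally uniformly to $\mathsf A(\xi+y,\xi)^2/\mathsf A(\xi,\xi)$. This limit is continuous and positive at $y=0$. The overlap of $\nu_0$ with its reflection $\nu_1$ is therefore bounded away from zero. ∎

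Combine this lemma with Theorem III.1(i) and monotonicity in $k$. For large $K$, the value $\mathcal F_k(0)$ in this example stays in $[\frac34,1-c]$ throughout $K-20K^{1/3}\le k\le K-10K^{1/3}$. No window of width $o(K^{1/3})$ can contain the transition.

## VI. Conclusion and future work

For two Gaussian classes, the number of derivatives of the accuracy that a useful classifier can cancel is governed by half the minimax relative Fisher information. When this quantity is large compared with the covariance ratio, the tradeoff curve has three explicit phases, independently of the dimension. Open problems include the exact profile inside the transition windows, the extension to more than two classes, and the corresponding thresholds for non-Gaussian location families.
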